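# Fixed Effects as Instruments: Adaptive Estimation and Uniform Confidence Bands for Nonparametric Gravity Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonparametric structural function $h_0$ with an endogenous regressor in a model with two-way fixed effects and no excluded instrument. The effects alone identify $h_0$ up to its level and one further scalar. We then construct instruments from within-column ranks of the regressor. In square arrays, the resulting estimators of $h_0$ and its derivatives attain the sup-norm rates that would be minimax if the first-stage effects were observed. They adapt to the smoothness of $h_0$ and to the degree of ill-posedness. For first-stage errors with a kink, we find the minimax rate in rectangular arrays up to logarithms. It has three regimes, and it shows how many trading partners are needed to replace an observed instrument. We also give honest and adaptive uniform confidence bands (UCBs).

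**Keywords:** Nonparametric instrumental variables, two-way fixed effects, minimax rate-adaptive estimation, uniform confidence bands, international trade.

## 1 Introduction

Bilateral data often lead to a pair of equations
$$
Y_{ij}=h_0(X_{ij})+\delta_i+\zeta_j+u_{ij},\tag{1}
$$
$$
\Lambda(X_{ij})=a_i+b_j+\eta_{ij},\tag{2}
$$
for rows $i\le N$ and columns $j\le M$. The function $h_0$ and the increasing function $\Lambda$ are unknown, and the effects $a_i,b_j,\delta_i,\zeta_j$ are unobserved. The regressor is endogenous because $u_{ij}$ and $\eta_{ij}$ are dependent. We take $M\le N$ and write $n=NM$.

The gravity equations of Adão, Arkolakis and Ganapati (2020) have this form. Chen, Christensen and Kankanala (2021, CCK hereafter) use them to illustrate their adaptive procedures for nonparametric instrumental variables (NPIV). CCK instrument $X_{ij}$ with a bilateral cost shifter and remove the effects in a preliminary step. They note that their theory does not cover a growing number of effects.

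We ask what happens if one does the opposite. *How much of $h_0$ can be learned, and how fast, if the cost shifter is discarded and only the fixed effects remain?*

**Our Methods and the Practical Implications.** We obtain three answers.

First, the identified set is exactly $\{h_0+c+t\Lambda:c,t\in\mathbb R\}$. The level $c$ is a normalization. An external instrument therefore adds a single number to what is identified.

Second, once that number is fixed, having no observed instrument costs nothing in rate when $M\asymp N$. For smoothness $p$ and degree of ill-posedness $\varsigma$, our estimator of the $\nu$th derivative has sup-norm error of order
$$
(\log n/n)^{(p-\nu)/(2(p+\varsigma)+1)}.
$$
This is CCK's rate for $n$ independent observations with an observed instrument. The estimator uses no knowledge of $p$, $\varsigma$, $\Lambda$ or the law of $\eta$. We also match CCK's logarithmic rate when $\eta$ is Gaussian.

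Third, the number of columns needed has a sharp exponent. The rate above is attained once $M$ exceeds roughly $n^{2/(2(p+\varsigma)+1)}$. For errors with a kink, such as Laplace errors, any smaller power of $n$ is too few. Just below this threshold, the rate depends only on $M$ and not on the ill-posedness. In still narrower arrays, the degree of ill-posedness doubles.

**Related Literature and our Theoretical Contributions.** Minimax theory for NPIV with an observed instrument is due to Hall and Horowitz (2005), Chen and Reiss (2011), Chen and Christensen (2018) and CCK. Van der Laan, Kallus and Bibaut (2025) allow many weak discrete instruments, which are observed and excluded.

Our identification argument joins two known ideas. Bai and Ng (2010) use common components of endogenous regressors as instruments in linear panels. An additive common component is useless in a linear version of (1), because the fixed effects absorb it. Escanciano, Jacho-Chávez and Lewbel (2016), Tsyawo (2023) and Gao and Wang (2023) replace exclusion by nonlinearity in observed covariates, in parametric or semiparametric models. Here the covariates are latent and the target is a function.

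Griliches and Hausman (1986) and Wilhelm (2015) use other entries of a panel as instruments under measurement error. Zeleneev (2026) and Freeman and Kristensen (2026) use large arrays to control for latent heterogeneity. Graham, Niu and Powell (2021) show that the effective sample size in dyadic regression on country characteristics is the number of countries. Our instrument is also built from country characteristics, yet the effective sample size is the number of pairs. We know of no earlier rate result for (1)–(2) without an observed instrument.

We borrow several tools:

- the quantile-to-quantile map of Athey and Imbens (2006);
- test inversion as in Anderson and Rubin (1949), with multiscale residual constraints as in Nemirovski (1985);
- self-similarity as in Picard and Tribouley (2000), Giné and Nickl (2010) and CCK.

**Outline.** Section 2 describes the procedures and Section 3 interprets them in the trade model. Section 4 states the results and Section 5 concludes. Appendix A contains all proofs.

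**Notation.** Let $G=\Lambda^{-1}$ and $s_{ij}=a_i+b_j$, and let $\mathcal F$ be the $\sigma$-field generated by all the effects. We write $\|\cdot\|_{\mathcal D}$ for the sup-norm on $\mathcal D$, and $\nabla_th=h(\cdot+t)-h$. For a measure or density $\mu$, let $\mu^*(\tau)=\int e^{\mathrm i\tau t}\mu(dt)$. For arrays, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are entrywise and unnormalized. Finally,
$$
\gamma_N=\sqrt{\log n/N},\qquad \gamma_M=\sqrt{\log n/M}.
$$

## 2 Procedures

### 2.1 Why the Effects Carry Information

Let $T\phi(s)=\mathbb E\,\phi(s+\eta)$. For a candidate $h$,
$$
\mathbb E[Y_{ij}-h(X_{ij})\mid\mathcal F]=\delta_i+\zeta_j-g(a_i+b_j),\qquad g=T\big((h-h_0)\circ G\big).\tag{3}
$$
Row and column effects can absorb $g(a_i+b_j)$ only if $g$ is affine. This leaves two free constants, which we fix by setting $h_0(x_0)=0$ and $h_0(x_1)=\vartheta$ at two points $x_0<x_1$.

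Fix $1<\underline p\le\overline p<r$ with $r$ an integer, and fix $L>|\vartheta|/(x_1-x_0)$. For $p\in[\underline p,\overline p]$, let $\mathcal H^p$ be the set of $L$-Lipschitz $h:\mathbb R\to\mathbb R$ with
$$
h(x_0)=0,\qquad h(x_1)=\vartheta,\qquad \|\nabla_t^rh\|_{\mathbb R}\le Lt^p\quad(0<t\le1).
$$
These Hölder classes decrease in $p$ and are compact under locally uniform convergence.

### 2.2 Problems with Standard Instruments

Country dummies, and sums of row and column statistics, are absorbed by $\delta_i+\zeta_j$. Nonlinear functions of $a_i+b_j$ are not absorbed. However, the index is additive only on the unknown scale $\Lambda$, and a row median locates $a_i$ only to order $M^{-1/2}$.

Ranks address both difficulties. The rank of $X_{ik}$ within column $k$ involves neither $\Lambda$ nor $b_k$. Reading off the same rank in column $j$ gives approximately $G(a_i+b_j+\eta_{ik})$. This is a replicate of $X_{ij}$ with a fresh error. The median of the replicates locates the index coarsely, and the individual replicates carry information at finer scales.

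### 2.3 Procedure 1: Data-driven Estimation

The inputs are an integer $R\ge1$ and a bound $\sigma$ on the scale of $u$.

1. Split the rows into two equal groups $I_0,I$ and the columns into three equal groups $J_1,J_2,J$, discarding remainders. Let $\hat F_k$ and $\hat Q_k$ be the empirical distribution and quantile functions of $(X_{lk})_{l\in I_0}$, with $\hat Q_k(0)$ the minimum.

2. For $i\in I$ and $j\in J$, using lower medians, set
$$
\hat r_i=\operatorname*{med}_{k\in J_1}\hat F_k(X_{ik}),\qquad W_{ij}=\hat Q_j(\hat r_i),\qquad \tilde X_{ijk}=\hat Q_j(\hat F_k(X_{ik})).
$$
Keep the rows $\hat I=\{i\in I:1/4\le\hat r_i\le3/4\}$. Sort $J$ by $\hat Q_j(1/2)$, and call a set of consecutive columns a *run*.

3. For each interval $U$ and each right-continuous step function $\varphi$ with at most $R$ jumps, set
$$
v_{ij}=1\{W_{ij}\in U\}\,\frac1{|J_2|}\sum_{k\in J_2}\varphi(\tilde X_{ijk}).\tag{4}
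$$
For runs $B\subset B_0$ and $j_0\in J$, form the arrays $v_{ij}1\{j\in B\}$ and $v_{ij_0}1\{j\in B\}$ on $\hat I\times B_0$. Remove their row and column means on this rectangle and extend them by zero. Let $\mathcal Q$ be the set of all arrays so obtained.

4. With $\theta=(2R+8)\log(n+1)$ and $\|q\|_*=\sqrt\theta\,\|q\|_2+\theta\|q\|_\infty$, let
$$
\mathcal C(p)=\big\{h\in\mathcal H^p:\ |\langle q,Y-h(X)\rangle|\le4\sigma\|q\|_*\ \text{ for all }q\in\mathcal Q\big\}.
$$
Let $\tilde p$ be the largest $p\in[\underline p,\overline p]$ with $\mathcal C(p)\ne\emptyset$, and take any $\hat h\in\mathcal C(\tilde p)$.

The largest $p$ exists by compactness. If all the sets are empty, take $\tilde p=\underline p$ and any $\hat h$.

### 2.4 Procedure 2: Data-driven UCBs

5. For an integer $0\le\nu<\underline p$, the band for $\partial^\nu h_0$ at smoothness $p$ is
$$
C_n^\nu(x;p)=\{\partial^\nu h(x):h\in\mathcal C(p)\}.
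$$
The data-driven band uses $\hat p=\max\{\underline p,\tilde p-A/\log n\}$ for a constant $A$.

**Remark 2.1.** Each $\mathcal C(p)$ is convex. The number of constraints is large, however, and the constants are conservative. The procedures are meant to establish what is attainable, and we make no claim about their performance in small samples.

## 3 International Trade

In CCK's application, $\pi_{ij}$ is the share of firms in country $i$ that export to $j$. The extensive margin is $\epsilon(\pi)$ and the intensive margin is $\rho(\pi)$. Let $X_{ij}$ be the share on a convenient scale, such as the probit scale. Their two gravity equations are then (1)–(2), with $h_0=\log\rho$ and $\Lambda=-\log\epsilon$ viewed as functions of $X$. The discarded cost shifter becomes part of the errors.

Theorem 4.1 identifies the intensive-margin elasticity up to adding a multiple of the extensive-margin elasticity. One arc elasticity, namely $\vartheta$, removes this ambiguity. If $\vartheta$ is set arbitrarily, our procedures target the corresponding member of the identified set, provided $L$ and $\sigma$ are large enough. Whether the two elasticities are proportional, as they are under a Pareto specification, does not depend on $\vartheta$.

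To avoid diagonal and reciprocal pairs, one can take exporters from half of the countries and importers from the other half. This changes $n$ by a constant factor.

The substantive requirement is that omitted bilateral costs be independent across pairs, apart from additive country terms. It is restrictive when those costs are spatially correlated. Additivity of the effects in (1) is also essential.

## 4 Theory

### 4.1 Assumptions

**Assumption 1.**

(i) $(a_i)$ and $(b_j)$ are independent IID samples from positive Lipschitz densities $f_a$ and $f_b$ on $\mathbb R$. The effects $\delta_i,\zeta_j$ are arbitrary.

(ii) Given $\mathcal F$, the pairs $(u_{ij},\eta_{ij})$ are independent, and $\mathbb E[e^{tu_{ij}}\mid\mathcal F]\le e^{\sigma^2t^2}$ for $|t|\le1/\sigma$.

(iii) Given $\mathcal F$, each $\eta_{ij}$ has a fixed density $f$, which has an exponential moment and is bounded away from zero near its median.

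(iv) $\Lambda$ is an increasing diffeomorphism of $\mathbb R$, and each derivative of $\Lambda$ and $G$ of positive order is bounded.

The dependence between $u_{ij}$ and $\eta_{ij}$ may vary freely across pairs, so no control function is available.

We call the model *mildly ill-posed* of degree $\varsigma\ge1$ if
$$
|f^*(\tau)|\ge c(1+|\tau|)^{-\varsigma},\qquad|\partial^lf^*(\tau)|\le C_l(1+|\tau|)^{-\varsigma-l}\quad(l\ge0).
$$
Laplace and gamma errors are examples. Our *severely ill-posed* case is Gaussian $f$.

**Assumption 2.** (i) The model is mildly or severely ill-posed. (ii) Either $1/f^*$ is a polynomial, or $1/f_b$ grows at most polynomially. (iii) $n^{\mu_0}\le M\le N$ for some $\mu_0>0$.

Part (ii) controls the tails when $T^{-1}$ is not a local operator. It places no restriction on $f_b$ for Laplace errors. The next condition is used only for narrow arrays.

**Assumption 3.** The model is mildly ill-posed with integer $\varsigma\ge2$. The density $f$ is positive and of class $C^{\varsigma-2}$. Away from $0$ it is smooth, with $|f^{(l)}|\le C^ll!\,f$ for all $l$. The derivative $f^{(\varsigma-1)}$ has a jump $d_f\neq0$ at $0$.

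A sum of $k$ IID Laplace variables satisfies Assumption 3 with $\varsigma=2k$.

Throughout, $(f_a,f_b,f,\Lambda)$ is fixed. Suprema and infima over $h_0$ also range over all laws of $(\delta,\zeta,u)$ allowed by Assumption 1. We fix a compact interval $\mathcal X\supset[x_0,x_1]$ and an integer $0\le\nu<\underline p$.

### 4.2 Main Results: Identification

**Theorem 4.1.** *Let $N,M\ge4$. Consider the structures that satisfy Assumption 1 for some $\sigma$, with $\mathbb E a_1^2<\infty$, $f^*$ nowhere zero, and a Lipschitz structural function. Within this class, the identified set for $h_0$ from the law of $(X_{ij},Y_{ij})_{i,j}$ is*
$$
\{h_0+c+t\Lambda:\ c,t\in\mathbb R\}.
$$

Applied to the outcome $Y\equiv0$, the theorem also identifies $\Lambda$ up to location and scale.

### 4.3 Main Results: Adaptive Estimation in Sup-norm

Define
$$
\lambda_n^o=\Big(\frac{\log n}n\Big)^{\frac1{2(p+\varsigma)+1}},\qquad\lambda_n^\dagger=\Big(\frac{\gamma_M^3}n\Big)^{\frac1{2(p+2\varsigma)+1}}.
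$$

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and define $\lambda_n(p)$ as follows.*

*(i) In the mildly ill-posed case, $\lambda_n(p)=\max\{\lambda_n^o,\gamma_M\}$.*

*(ii) If also Assumption 3 holds and $R\ge\varsigma+2$, one may instead take $\lambda_n(p)=\max\{\lambda_n^o,\min(\gamma_M,\lambda_n^\dagger)\}$.*

*(iii) In the severely ill-posed case, $\lambda_n(p)=(\log n)^{-1/2}$.*

*Then there is a constant $C$ for which*
$$
\inf_{p\in[\underline p,\overline p]}\ \inf_{h_0\in\mathcal H^p}\mathbb P\Big(\hat h\in\mathcal C(p)\ \text{ and }\sup_{h\in\mathcal C(p)}\|\partial^\nu h-\partial^\nu h_0\|_{\mathcal X}\le C\lambda_n(p)^{p-\nu}\Big)\to1.
$$

**Theorem 4.3.** *Let Assumptions 1 and 2 hold and fix $p$. In each case below there is $c>0$ for which*
$$
\liminf_{n\to\infty}\ \inf_{\check h}\ \sup_{h_0\in\mathcal H^p}\mathbb P\big(\|\check h-\partial^\nu h_0\|_{\mathcal X}\ge c\,r_n\big)>0,
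$$
*where $\check h$ ranges over all estimators, which may use $(f_a,f_b,f,\Lambda)$.*

*(i) $r_n=(\lambda_n^o)^{p-\nu}$ in the mild case and $r_n=(\log n)^{-(p-\nu)/2}$ in the severe case, even if all the effects are observed.*

*(ii) $r_n=\min(\gamma_M,\lambda_n^\dagger)^{p-\nu}(\log n)^{-2p-1}$ if Assumption 3 holds and $f_a$ is standard normal, even if the $b_j$ are observed.*

**Remark 4.1.** If $M\asymp N$, then $\gamma_M\le\lambda_n^o$ for large $n$, because $p+\varsigma>2$. So in square arrays $\hat h$ attains the observed-instrument minimax rate, including its logarithm. In the severe case this is true for every array allowed by Assumption 2.

**Remark 4.2.** Let $M\asymp n^\mu$ in the setting of Theorem 4.3(ii). The two theorems give the following minimax rates. The first is exact, and the other two hold up to logarithmic factors.

| Range of $\mu$ | Minimax rate for $\partial^\nu h_0$ |
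|---|---|
| $\mu>\frac2{2(p+\varsigma)+1}$ | $(n/\log n)^{-(p-\nu)/(2(p+\varsigma)+1)}$ |
| $\frac1{p+2\varsigma-1}\le\mu\le\frac2{2(p+\varsigma)+1}$ | $M^{-(p-\nu)/2}$ |
| $\mu<\frac1{p+2\varsigma-1}$ | $(nM^{3/2})^{-(p-\nu)/(2(p+2\varsigma)+1)}$ |

In the middle regime, extra rows do not improve the power. In the last, the useful instruments are individual replicates. Each carries its own copy of $\eta$, which is why $\varsigma$ doubles.

### 4.4 Main Results: UCBs

For fixed $\underline B,\underline t>0$, let $\mathcal G^p$ be the self-similar class of those $h\in\mathcal H^p$ with
$$
\sup_{x,\,x+rt\in\mathcal X}|\nabla_t^rh(x)|\ge\underline B\,t^p\qquad\text{for all }0<t\le\underline t.
$$

**Theorem 4.4.** *(i) Under Assumption 1(ii), for all $N\ge M\ge3$ and $h_0\in\mathcal H^p$,*
$$
\mathbb P\big(\partial^\nu h_0(x)\in C_n^\nu(x;p)\ \ \forall x\in\mathcal X\big)\ge1-1/n.
$$

*(ii) In cases (i) and (ii) of Theorem 4.2, there is $A^*$ such that for each $A\ge A^*$ and some $C_A$,*
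$$
\inf_p\inf_{h_0\in\mathcal G^p}\mathbb P\Big(\partial^\nu h_0(x)\in C_n^\nu(x;\hat p)\ \text{ and }\ |C_n^\nu(x;\hat p)|\le C_A\lambda_n(p)^{p-\nu}\ \ \forall x\in\mathcal X\Big)\to1.
$$

Part (i) needs no relevance condition. It remains valid if the effects are too weak to identify anything.

## 5 Conclusion

In the gravity model (1)–(2), the fixed effects identify all but one feature of the structural function beyond its level. With enough trading partners, they do so at the rate of an observed instrument. Two matters remain open: the logarithmic factors in narrow arrays, and a bootstrap calibration that would dispense with known $\sigma$ and $L$ and with exponential moments.

## Appendix A. Technical Results and Proofs of Main Results

### A.1 Notation

The constants $c,C>0$ may change from line to line. They, and the phrase "wpa1" (with probability approaching one), are uniform in $p$ and $h_0$. Put $N_1=|I|$, $M_1=|J|$ and $\beta=p+\varsigma$.

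For a finite signed measure or density $\mu$, write $\mu\star\phi(s)=\int\phi(s+t)\mu(dt)$, and let $\check\mu$ be the reflection of $\mu$. These operators commute.

Let $H$ be the distribution function of $a+\eta$, which has a positive continuous density. Let $m_0$ be the median of $f$. For the upper bounds we shift $a$ and $b$ in opposite directions and rescale (2), so that $H(m_0)=1/2$ and $H(m_0\pm3)\in(1/4,3/4)$.

Call $\phi$ *$\beta$-smooth* if $\|\phi'\|_{B^{\beta-1}_{\infty,\infty}}\lesssim1$. We use the following standard facts (Triebel, 1983, Chapter 2).

- If $h\in\mathcal H^p$, then $h$ and $h\circ G$ are $p$-smooth.
- In the mild case, $T$ maps $p$-smooth functions to $\beta$-smooth functions. In the Gaussian case this holds with $\varsigma=1$.
- Let $S_\lambda$ be convolution with $\lambda^{-1}w(\cdot/\lambda)$, where $w$ is an even Schwartz function with integral one and enough vanishing moments. For $\beta$-smooth $\phi$ and fixed integers $l<\beta<m$,
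$$
\|\partial^l(\phi-S_\lambda\phi)\|_{\mathbb R}\lesssim\lambda^{\beta-l},\qquad\|\partial^mS_\lambda\phi\|_{\mathbb R}\lesssim\lambda^{\beta-m}.\tag{5}
$$

Splitting $\phi$ as in (5) has two consequences. Let $\mathcal D$ be an interval of length at least one, let $\ell$ be affine, and let $K$ be a probability density on $[-C\lambda,C\lambda]$. Then
$$
\lambda\|(\phi-\ell)'\|_{\mathcal D}\lesssim\|\phi-\ell\|_{\mathcal D}+\lambda^\beta,\qquad\|(\mathrm{Id}-K\star)^m\phi\|_{\mathbb R}\lesssim\lambda^\beta.\tag{6}
$$
The first uses the Landau–Kolmogorov inequality $\lambda\|\psi'\|_{\mathcal D}\lesssim\|\psi\|_{\mathcal D}+\lambda^m\|\psi^{(m)}\|_{\mathcal D}$.

In Section A.2, $\lambda$ is $\lambda_n(p)$ from case (i) or (ii) of Theorem 4.2. For Gaussian $f$ it is the value in case (i) with $\varsigma=1$. Thus $n^{-1/2}\le\lambda^\beta\le n^{-c}$. For $h\in\mathcal H^p$, the function $g$ is defined by (3).

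### A.2 Technical Results

#### A.2.1 Uniform Bounds for the Tests

**Lemma A.1.** *(i) $\mathbb P(h_0\in\mathcal C(p))\ge1-1/n$.*

*(ii) Fix $C'$. Wpa1, $|\sum_{i,j}q_{ij}g(s_{ij})|\lesssim\|q\|_*$ for all $h\in\mathcal C(p)$ and all $q\in\mathcal Q$ on whose rectangle the $s_{ij}$ vary by at most $C'$.*

**Proof.** Condition on $\mathcal F$ and on the $X_{ij}$ outside $I\times J$. Then $\mathcal Q$ is fixed, and the errors in $I\times J$ keep their conditional law.

The $W_{ij}$ and $\tilde X_{ijk}$ take at most $n$ values, and $M^2\le n$. Hence $\mathcal Q$ is a union of at most $(n+1)^{R+5}$ linear spaces of dimension at most $R+1$. In each space, take a $1/2$-net of the $\|\cdot\|_*$ unit sphere with at most $5^{R+1}$ points. On that sphere, any seminorm is at most twice its maximum over the net.

(i) The rows and columns of $q$ sum to zero, so $\langle q,Y-h_0(X)\rangle=\langle q,u\rangle$. Chernoff's bound gives
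$$
\mathbb P(|\langle q,u\rangle|>2\sigma\|q\|_*)\le2e^{-\theta}.
$$
A union bound over the nets has total probability at most $2(n+1)^{2R+6}e^{-\theta}\le1/n$.

(ii) Consider the seminorm
$$
Z(q)=\sup_{\operatorname{Lip}(\phi)\le1}\Big|\sum q_{ij}\{\phi(s_{ij}+\eta_{ij})-T\phi(s_{ij})\}\Big|.
$$
Let $F$ be the distribution function of $\eta$. Write $\phi$ as an integral of indicators and use the exponential tails of $F$. This gives
$$
\mathbb EZ(q)\le\int\Big(\sum q_{ij}^2\,[F(1-F)](t-s_{ij})\Big)^{1/2}dt\lesssim\|q\|_2.
$$
The Doob martingale increments of $Z(q)$ are bounded by $|q_{ij}|(|\eta_{ij}|+\mathbb E|\eta|)$. So the same Chernoff and net argument gives $Z(q)\lesssim\|q\|_*$ for all these $q$, wpa1.

On the event in (i), $|\langle q,(h-h_0)(X)\rangle|\le8\sigma\|q\|_*$ for every $h\in\mathcal C(p)$. Since $(h-h_0)\circ G$ has a bounded Lipschitz constant, the claim follows. ∎

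#### A.2.2 Locating the Latent Index

Let $\hat H_k$ be the empirical distribution function of $(a_l+\eta_{lk})_{l\in I_0}$. Define
$$
\omega_{jk}=\hat H_j^{-1}\circ\hat H_k,\qquad\varepsilon_i=\operatorname*{med}_{k\in J_1}\eta_{ik}-m_0,\qquad\hat b_j=\Lambda(\hat Q_j(1/2))-m_0.
$$
The map $\omega_{jk}$ is nondecreasing, and $\Lambda(\tilde X_{ijk})=b_j+\omega_{jk}(a_i+\eta_{ik})$.

**Lemma A.2.** *For some constant $C_0$, the following hold wpa1, uniformly in all indices:*

*(i) $\omega_{jk}(y)=y+O(\gamma_N)$ for $|y|\le3$, $\hat b_j=b_j+O(\gamma_N)$, and $|\varepsilon_i|\le C\gamma_M$;*

*(ii) $\{i\in I:|a_i|\le2\}\subset\hat I\subset\{i:|a_i|\le C_0\}$;*

*(iii) $\Lambda(W_{ij})=s_{ij}+m_0+\varepsilon_i+O(\gamma_N)$ for $i\in\hat I$.*

**Proof.** The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\max_k\|\hat H_k-H\|_{\mathbb R}\lesssim\gamma_N$ wpa1. Hence $\hat H_j^{-1}=H^{-1}+O(\gamma_N)$ on compact subsets of $(0,1)$. Hoeffding's inequality and Assumption 1(iii) give the bound on $\varepsilon_i$.

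Medians are monotone and commute with $H$, so $\hat r_i=H(a_i+m_0+\varepsilon_i)+O(\gamma_N)$. The claims now follow from $\Lambda\circ\hat Q_j=b_j+\hat H_j^{-1}$ and the normalization of $H$. ∎

The next lemma shows that the arrays (4) can act as kernel weights in the unobserved index.

**Lemma A.3.** *There is a probability density $K$ on $[-C\lambda,C\lambda]$ for which the following holds wpa1. For every $s\in\mathbb R$ there is an array $v^s$ of the form (4) such that, for every $j\in J$ with $z=s-b_j\in[-1,1]$ and every $\chi\in C^1$,*
$$
\Big|\frac1{N_1}\sum_{i\in\hat I}v^s_{ij}\chi(a_i)-f_a(z)\,K\star\chi(z)\Big|\lesssim n^{-c}\big(\|\chi\|_{[-2,2]}+\lambda\|\chi'\|_{[-2,2]}\big),\tag{7}
$$
$$
\frac{\log n}{nN_1}\sum_{i\in\hat I}(v^s_{ij})^2\lesssim\lambda^{2\beta},\qquad\frac{\log n}n\max_i|v^s_{ij}|\lesssim\lambda^\beta.\tag{8}
$$

**Proof.** *Case 1: $\lambda\ge\gamma_M$.* Take $U=G([s+m_0-\lambda,s+m_0+\lambda])$ and $\varphi\equiv1/(2\lambda)$. Clip $\varepsilon_i$ to $[-C\gamma_M,C\gamma_M]$, which changes nothing wpa1. Set
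$$
K(t)=(2\lambda)^{-1}\,\mathbb P(|t+\varepsilon_i|\le\lambda).
$$

By Lemma A.2, $2\lambda v_{ij}^s$ lies between the indicators of $|a_i+\varepsilon_i-z|\le\lambda\mp C\gamma_N$. The pairs $(a_i,a_i+\varepsilon_i)$ are IID, and $a_i+\varepsilon_i$ has a bounded density. The Vapnik–Chervonenkis inequality for rectangles therefore gives, wpa1 and uniformly in $j,z,t$,
$$
\frac1{N_1}\sum_{i\in\hat I}v^s_{ij}1\{a_i\le t\}=\int_{-\infty}^tf_a(a)K(a-z)\,da+O(\gamma_N/\lambda).
$$
Both measures are supported within $C\lambda$ of $z$. Also $\gamma_N/\lambda\le n^{-c}$, because $N\ge\sqrt n$ and $\lambda\ge n^{-1/5}$. Integration by parts and the Lipschitz property of $f_a$ give (7).

Taking $\chi=1$ gives $N_1^{-1}\sum_i(v_{ij}^s)^2\lesssim1/\lambda$. Then (8) follows from $\lambda\ge\lambda_n^o$.

*Case 2: $\lambda<\gamma_M$.* This occurs only under Assumption 3, so $\beta\ge\underline p+2>3$. Here $\lambda_n^\dagger<\gamma_M$, which gives
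$$
n(\lambda_n^\dagger)^{2\beta+1}=\gamma_M^3(\lambda_n^\dagger)^{-2\varsigma}\ge1/\gamma_M\ge\log n.
$$
Hence $\lambda=\lambda_n^\dagger$. Put $V=\gamma_M\lambda^{-2\varsigma-1}/M$. From $n\lambda^{2\beta+2\varsigma+1}=\gamma_M^3$ and $\gamma_M\gamma_N=\log n/\sqrt n$, we get for large $n$
$$
\frac{V\log n}n=\lambda^{2\beta},\qquad V\ge\frac1\lambda,\qquad\gamma_N\le\lambda^{\beta+\varsigma-2}\log n\le\lambda^{\varsigma+1}.\tag{9}
$$
It follows that
$$
\lambda^{-\varsigma-1}\log n/n\le\gamma_M/\sqrt n\le\lambda^\beta.\tag{10}
$$

Let $K$ be the B-spline density of degree $\varsigma$ with knots $0,\lambda,\dots,(\varsigma+1)\lambda$. Then $\psi=(-1)^\varsigma K^{(\varsigma)}/d_f$ is a step function with $\varsigma+2$ jumps, and $|\psi|\lesssim\lambda^{-\varsigma-1}$. The distribution $f^{(\varsigma)}$ is a point mass $d_f$ at $0$ plus a bounded function. So
$$
T\psi=K+O(1).
$$

Take $\varphi=\psi(\Lambda(\cdot)-s)$ and $U=G([s+m_0-C_1\gamma_M,\,s+m_0+C_1\gamma_M])$ with $C_1$ large. Let $I'=\{i\in\hat I:W_{ij}\in U\}$. By Lemma A.2, $I'$ contains every $i\in I$ with $K(a_i-z)\ne0$, and its members satisfy $|a_i-z|\lesssim\gamma_M$. By DKW, $|I'|\lesssim N\gamma_M$.

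Condition on $\mathcal F$ and on all $\eta$'s outside $I\times J_2$. By monotonicity and Lemma A.2(i), $\psi(\omega_{jk}(y)-z)$ equals $\psi(y-z)$ outside a set of $y$ of measure $O(\gamma_N)$. For $i\in I'$, (9) then gives
$$
v_{ij}^s=K(a_i-z)+O(1)+\mathring v_{ij}.
$$
Here $\mathring v_{ij}$ is an average of $M_1$ centered terms, which are independent over $i$ and $k$. Each has size $O(\lambda^{-\varsigma-1})$ and variance $O(\lambda^{-2\varsigma-1})$.

As $(s,j,t)$ varies, the sets $\{i\in I':a_i\le t\}$ and the functions $\varphi\circ\hat Q_j$ take only polynomially many values in $n$. Bernstein's inequality, a union bound and (9)–(10) give, wpa1,
$$
\sup_t\Big|\frac1{N_1}\sum_{i\in I',\,a_i\le t}\mathring v_{ij}\Big|\lesssim\sqrt{\frac{V\log n}N}+\lambda^\beta\lesssim\sqrt M\lambda^\beta,
$$
$$
\frac1{N_1}\sum_{i\in I'}\mathring v_{ij}^2\lesssim V+\gamma_N^2\lambda^{-2\varsigma-2}\lesssim V.
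$$

We now bound the three contributions to (7), in units of $\|\chi\|+\lambda\|\chi'\|$.

- The term $K(a_i-z)$ gives the main term, with error $O(\gamma_N/\lambda+\lambda)$ by DKW.
- The $O(1)$ term contributes $O(\gamma_M)$.
- By summation by parts, $\mathring v_{ij}$ contributes $O(\sqrt M\lambda^\beta\gamma_M/\lambda)=O(\lambda^{\beta-1}\sqrt{\log n})$.

This proves (7). Finally, $N_1^{-1}\sum_i(v_{ij}^s)^2\lesssim1/\lambda+V\lesssim V$, so (9)–(10) give (8). ∎

#### A.2.3 Eliminating the Fixed Effects

Let $\kappa(t)=\sup_{|b|\le t}1/f_b(b)$. Since $f_b$ is a density, $\kappa(t)\ge2t$.

**Theorem A.1.** *Wpa1, for every $h\in\mathcal C(p)$ there is an affine $\ell$ such that*
$$
|g(s)-\ell(s)|\le C\kappa(|s|+C)^C\lambda^\beta\qquad\text{for all }s\in\mathbb R.
$$

**Proof.** *Step 1: reduction to a contraction.* For $s_0\in\frac14\mathbb Z$, let $E(s_0)$ be the sup-distance of $g$ from the affine functions on $[s_0-\frac14,s_0+\frac14]$. Let $\bar E(t)=\max_{|s_0|\le t}E(s_0)$. Since $g$ is Lipschitz, $\bar E\lesssim1$.

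Neighboring intervals overlap by half. So the best affine approximation $\ell$ at $s_0=0$ satisfies
$$
|g(s)-\ell(s)|\lesssim(1+s^2)\,\bar E(|s|+1).\tag{11}
$$
With $\kappa_0=\kappa(|s_0|+1)$, it suffices to prove
$$
E(s_0)\le C\kappa_0^C\big(\lambda^\beta+n^{-c}\bar E(|s_0|+C)\big).\tag{12}
$$
Indeed, iterating (12) $\lceil1/c\rceil$ times gives $\bar E(t)\le C\kappa(t+C)^C\lambda^\beta$, and (11) then gives the theorem.

If $\kappa_0>n^{\mu_0/4}$, then (12) is trivial for large $C$. So assume $\kappa_0\le n^{\mu_0/4}$, which implies $|s_0|\le n$ and $\kappa_0\gamma_M\to0$. Translate $b_j$, $\hat b_j$, $f_b$ and $g$ so that $s_0=0$.

Subtract from $g$ its best affine approximation on $\mathcal D=[-C_0-3,C_0+3]$. This changes no sum $\sum q_{ij}g(s_{ij})$. Put $\bar g=\|g\|_{\mathcal D}+\lambda^\beta$, so that $\lambda\|g'\|_{\mathcal D}\lesssim\bar g$ by (6). Write $x\approx y$ if
$$
|x-y|\le C\kappa_0^C(\lambda^\beta+n^{-c}\bar g).
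$$
By the overlap argument, (12) follows once $g$ is $\approx$ an affine function on $[-\frac14,\frac14]$.

*Step 2: weights on the columns.* Fix an integer $k_0$ with $n\gamma_M^{2k_0-1}\le1$ for large $n$. Fix a smooth probability density $\varrho$ supported in $[-\frac1{16k_0},\frac1{16k_0}]$. For $\xi\in\{\varrho,\varrho'\}$, let $\mu_\xi$ put mass $\xi(b_j)/(M_1f_b(b_j))$ at each $b_j$, $j\in J$.

Apply Hoeffding's inequality on a grid of $\tau$ with mesh $1/n$. Wpa1, for all centers under consideration,
$$
\sup_{|\tau|\le n^2}|\mu_\xi^*(\tau)-\xi^*(\tau)|\lesssim\kappa_0\gamma_M.\tag{13}
$$
In particular, $\mu_\varrho$ has total mass $1+O(\kappa_0\gamma_M)$ and $\mu_{\varrho'}$ has total mass $O(\kappa_0\gamma_M)$. Both have total variation $O(\kappa_0)$.

*Step 3: mean-value identities.* Let $B_0=\{j\in J:|\hat b_j|\le1/8\}$, which is a nonempty run. Define
$$
\alpha(a)=\frac1{|B_0|}\sum_{j\in B_0}g(a+b_j),\qquad d_j=\frac1{|\hat I|}\sum_{i\in\hat I}\{g(s_{ij})-\alpha(a_i)\}.
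$$
Removing row and column means is an orthogonal projection, and it multiplies sup-norms by at most four. It sends $g(s_{ij})$ to $g(s_{ij})-\alpha(a_i)-d_j$.

Let $B\subset B_0$ be a run, and let $|s|\le3/4$ and $|z|\le1$. Consider the arrays $v^s_{ij}1\{j\in B\}$ and $v_{ij_0}^{z+b_{j_0}}1\{j\in B\}$, for any $j_0\in J$. By (8), their demeaned versions have $\|q\|_*\lesssim n\lambda^\beta$.

Write $\tilde g=K\star g$ and $\tilde\alpha=K\star\alpha$. Lemma A.1(ii) and (7), with $\chi=g(\cdot+b_j)-\alpha-d_j$, give
$$
\frac1{M_1}\sum_{j\in B}f_a(s-b_j)\{\tilde g(s)-\tilde\alpha(s-b_j)-d_j\}\approx0,
$$
$$
\frac1{M_1}\sum_{j\in B}\{\tilde g(z+b_j)-\tilde\alpha(z)-d_j\}\approx0.
$$

These hold for every run $B$. By summation by parts, we may therefore sum over $B_0$ with weights that are a function of $\hat b_j$ with Lipschitz norm $O(\kappa_0^2)$. Replacing $\hat b_j$ by $b_j$ in the weights costs $O(\kappa_0^2\gamma_N\bar g)$.

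Use the weight $\varrho(b)/(f_b(b)f_a(s-b))$ in the first relation and $\xi(b)/f_b(b)$ in the second. For constants $\bar d,\bar d'=O(\kappa_0\bar g)$, we obtain
$$
\tilde g\approx\check\mu_\varrho\star\tilde\alpha+\bar d\quad\text{on }[-\tfrac34,\tfrac34],
$$
$$
\mu_\varrho\star\tilde g\approx\tilde\alpha+\bar d\quad\text{and}\quad\mu_{\varrho'}\star\tilde g\approx\bar d'\quad\text{on }[-1,1].
$$
Eliminating $\tilde\alpha$ gives $\tilde g\approx\check\mu_\varrho\star\mu_\varrho\star\tilde g$ on $[-\frac34,\frac34]$.

Let $\Theta$ be the convolution of $k_0$ copies of $\check\mu_\varrho$ and $k_0-1$ copies of $\mu_\varrho$. Iterating and using commutativity, we find that on $[-\frac12,\frac12]$
$$
\tilde g\approx\mu_\varrho\star\Theta\star\tilde g,\qquad\mu_{\varrho'}\star\Theta\star\tilde g\approx\text{constant}.\tag{14}
$$

*Step 4: smoothing.* We claim that every $\mu_\xi$ in (14), including those inside $\Theta$, may be replaced by the density $\xi$.

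Multiply $\tilde g$ by a smooth cutoff equal to one on $[-1,1]$ and supported in $[-2,2]$. This does not affect (14). The product $g_c$ satisfies $\|g_c\|_{L^2}+\lambda\|g_c'\|_{L^2}\lesssim\bar g$.

The replacement changes the Fourier multiplier by $O(\kappa_0^C)$ everywhere. By (13), for $|\tau|\le n^2$ the change is at most
$$
C\kappa_0^C\gamma_M\big((1+|\tau|)^{-1}+\gamma_M\big)^{2k_0-1}.
$$
By Cauchy–Schwarz, the resulting change in sup-norm is at most
$$
C\kappa_0^C\,\bar g\,\big\{\gamma_M(1+n\gamma_M^{2k_0-1})+(n\lambda)^{-1}\big\}\approx0.
$$
This proves the claim.

Let $\bar\Theta$ be $\Theta$ after the replacement, and let $\Gamma=\varrho\star\bar\Theta\star\tilde g$. Then $\Gamma'=-\varrho'\star\bar\Theta\star\tilde g$. So (14) says that $\tilde g\approx\Gamma$ and $\Gamma'\approx$ constant. Hence $\tilde g$ is $\approx$ an affine function on $[-\frac12,\frac12]$.

Finally, for a fixed $m>\overline p+\varsigma$,
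$$
g=\sum_{l<m}(\mathrm{Id}-K\star)^l\tilde g+(\mathrm{Id}-K\star)^mg.
$$
The operator $K\star$ preserves affine functions and has range $O(\lambda)$. The last term is $O(\lambda^\beta)$ by (6). Hence $g$ is $\approx$ an affine function on $[-\frac14,\frac14]$. ∎

#### A.2.4 Smoothness of the Posterior

**Lemma A.4.** *Let Assumptions 2(iii) and 3 hold and let $a\sim N(0,1)$. Let $\Pi$ be the conditional density of $a$ given $(a+\eta_k)_{k\le M}$. Put $m=\lceil\log n\rceil$, and suppose $n^{-1}\le\lambda\le\gamma_M/\log^2n$. Then*
$$
\mathbb E\,\|2^{-m}\nabla_\lambda^m\Pi\|_{L^2}^2\lesssim M^{3/2}\lambda^{2\varsigma-1}(\log n)^{2\varsigma-1/2}.
$$

**Proof.** Let $\ell_t(y)=f(y-t)/f(y)$, and define
$$
\mathcal L_t=\frac{\Pi(a+t)}{\Pi(a)}=e^{-at-t^2/2}\prod_{k\le M}\ell_t(\eta_k),\qquad\Xi=2^{-m}\sum_{l=0}^m(-1)^l\binom ml\mathcal L_{l\lambda}.
$$
The expectation to be bounded equals $\mathbb E[\Pi(a)\Xi^2]$.

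Since $\mathbb E\ell_t=1$ and $|\log\ell_t|\le C|t|$, for integers $k$ with $|kt|\le1$ we have
$$
\mathbb E\mathcal L_t^k\le\exp(Ck^2Mt^2).\tag{15}
$$
As $m\lambda\sqrt M\to0$, this gives $\|\Xi\|_4\lesssim1$. Here and below in this proof, $\|\cdot\|_k$ is the $L^k(\mathbb P)$ norm.

*Step 1: the height of the posterior.* We have $1/\Pi(a)=\int\mathcal L_t\,dt$. With $t_0=(Mm)^{-1/2}$, Jensen's inequality gives $\Pi(a)\le t_0^{-2}\int_0^{t_0}\mathcal L_t^{-1}dt$. So $\|\Pi(a)\|_m\lesssim\sqrt{Mm}$ by (15).

*Step 2: removing the kink.* Define
$$
\tilde\ell_t(y)=\sum_{l\ge0}\frac{(-t)^lf^{(l)}(y)}{l!\,f(y)}.
$$
For small complex $t$ this is analytic, with $|\tilde\ell_t-1|\lesssim|t|$. For small real $t$ it equals $\ell_t(y)$ when $|y|>|t|$. When $|y|\le|t|$, the two differ by $O(|t|^{\varsigma-1})$, because $f^{(\varsigma-2)}$ is Lipschitz.

Put $\xi_t=\ell_t(\eta)-1$ and $\tilde\xi_t=\tilde\ell_t(\eta)-\mathbb E\tilde\ell_t(\eta)$. Both are centered and $O(|t|)$, and $\|\xi_t-\tilde\xi_t\|_2^2\lesssim|t|^{2\varsigma-1}$. Let
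$$
\tilde{\mathcal L}_t=e^{-at-t^2/2}\prod_k\big(1+\tilde\xi_t(\eta_k)\big).
$$
Expand both products into orthogonal terms. For real $|t|\le M^{-1/2}$,
$$
\|\mathcal L_t-\tilde{\mathcal L}_t\|_2^2\le e^{t^2}\sum_{k\ge1}\binom Mkk^2(Ct^2)^{k-1}\|\xi_t-\tilde\xi_t\|_2^2\lesssim M|t|^{2\varsigma-1}.
$$

For complex $|t|\le2M^{-1/2}$ we have $\|\tilde{\mathcal L}_t\|_2^2\le e^{|t|^2}(1+C|t|^2)^M\lesssim1$. By Cauchy's estimate, the $m$th difference of $\tilde{\mathcal L}_t$ with step $\lambda$ has norm $O((m\lambda\sqrt M)^m)$. This is smaller than every power of $n$. Hence
$$
\|\Xi\|_2^2\lesssim M(m\lambda)^{2\varsigma-1}.\tag{16}
$$

*Step 3: combining the bounds.* By Hölder's inequality and interpolation,
$$
\mathbb E[\Pi(a)\Xi^2]\le\|\Pi(a)\|_m\,\|\Xi\|_2^{2-4/m}\,\|\Xi\|_4^{4/m}.
$$
The right side of (16) is at least $n^{-C}$, so its $(-2/m)$th power is bounded. The lemma follows. ∎

### A.3 Proofs of Main Results

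**Proof of Theorem 4.1.** Let $h=h_0+c+t\Lambda$. Then (1) holds for $h$ with effects $\delta_i-c-ta_i-t\mathbb E\eta$ and $\zeta_j-tb_j$, and error $u_{ij}-t(\eta_{ij}-\mathbb E\eta)$. This structure is admissible and generates the same data.

For the converse, let $h$ be Lipschitz. For $k,l\in\{1,2\}$, let $D_{kl}$ be the double difference of $h(X)-Y$ over rows $2k-1,2k$ and columns $2l-1,2l$. Given $\mathcal F$, the four $D_{kl}$ are independent. By (3), their conditional means are values of the kernel
$$
\big((a,a'),(b,b')\big)\mapsto g(a+b)-g(a+b')-g(a'+b)+g(a'+b').
$$
The kernel is $O(|a-a'|)$, so it defines a Hilbert–Schmidt operator $\mathsf D$ between the $L^2$ spaces of the two pairs. Therefore
$$
\mathbb E[D_{11}D_{12}D_{21}D_{22}]=\operatorname{tr}\big((\mathsf D\mathsf D^*)^2\big).
$$

The left side depends only on $h$ and the law of the data. It vanishes if $h$ is the structural function of some admissible structure with that law. In that case $\mathsf D=0$. Since $g$ is continuous and the effects have full support, $g$ is affine, with slope $t$ say.

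Put $\phi=(h-h_0)\circ G$. The bounded function $\phi'-t$ is orthogonal to all translates of $f$. By Wiener's theorem, these span a dense subspace of $L^1$, because $f^*$ has no zeros. So $\phi$ is affine, which means $h=h_0+c+t\Lambda$. ∎

**Proof of Theorem 4.2.** By Lemma A.1(i), $h_0\in\mathcal C(p)$ wpa1. Then $\tilde p\ge p$, and so $\hat h\in\mathcal C(p)$.

Take any $h\in\mathcal C(p)$ and put $\phi=(h-h_0)\circ G$. Let $\ell$ be as in Theorem A.1, and let $\ell_1$ be the affine function with $T\ell_1=\ell$.

*Parts (i) and (ii).* Choose $w$ in (5) with compact support. For $l\le\nu$, the function $\partial^lS_\lambda(\phi-\ell_1)$ is the convolution of $g-\ell$ with the Schwartz kernel $w_l$ whose Fourier multiplier is
$$
(\mathrm i\tau)^l\,w^*(\lambda\tau)/f^*(\tau).
$$

Split this multiplier into smooth dyadic pieces. By the bounds on $f^*$, the piece at $|\tau|\asymp2^k$ has a kernel whose $L^1$ norm, with any fixed polynomial weight, is $O(2^{k(\varsigma+l)}(1+2^k\lambda)^{-C'})$ for every $C'$. Summing over $k\ge0$,
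$$
\int(1+|s|)^C|w_l(s)|\,ds\lesssim\lambda^{-\varsigma-l}.
$$
If $1/f^*$ is a polynomial, then $w_l$ is also supported in $[-C\lambda,C\lambda]$. Under either alternative in Assumption 2(ii), Theorem A.1 and (5) therefore give
$$
\|\partial^l(\phi-\ell_1)\|_{\Lambda(\mathcal X)}\lesssim\lambda^{\beta-\varsigma-l}+\lambda^{p-l}\lesssim\lambda^{p-l}.
$$

Since $\phi$ vanishes at $\Lambda(x_0)$ and $\Lambda(x_1)$, the coefficients of $\ell_1$ are $O(\lambda^p)$. The chain rule applied to $h-h_0=\phi\circ\Lambda$ gives the result.

*Part (iii).* Theorem A.1 gives $|g(s)-\ell(s)|\lesssim n^{-c}(1+|s|)^C$. Choose $w^*$ compactly supported and equal to one near zero. Use the bandwidth $\lambda'=C_2(\log n)^{-1/2}$ in (5).

The weighted $L^1$ norm of $w_l$ is now $O(e^{C/\lambda'^2})$, which is $O(n^{c/2})$ for large $C_2$. The argument above then gives the rate $\lambda'^{\,p-\nu}$. ∎

**Proof of Theorem 4.3.** We use the reduction to indirect regression of Chen and Reiss (2011). Let $h_*$ be the affine member of $\mathcal H^p$. Suppose $\phi$ vanishes at $\Lambda(x_0)$ and $\Lambda(x_1)$, and that $\|\phi^{(l)}\|_{\mathbb R}\lesssim c_0\lambda^{p-l}$ for $l\le r$, where $\lambda\to0$. For small $c_0$, the function $h_*+\phi\circ\Lambda$ belongs to $\mathcal H^p$.

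Set $\delta_i=\zeta_j=0$ and
$$
Y_{ij}=h_*(X_{ij})+T\phi(s_{ij})+e_{ij},
$$
with $e_{ij}$ IID $N(0,\sigma^2)$ and independent of everything else. This is model (1) with structural function $h_*+\phi\circ\Lambda$ and error
$$
u_{ij}=T\phi(s_{ij})-\phi(s_{ij}+\eta_{ij})+e_{ij}.
$$
By Hoeffding's lemma, Assumption 1(ii) holds for large $n$. Call this law $P_\phi$.

*Part (i).* With the effects observed,
$$
\mathrm{KL}(P_\phi,P_0)=n\,\mathbb E[T\phi(s_{11})^2]/(2\sigma^2).
$$

In the mild case, take $\lambda=\lambda_n^o$. Let $\psi$ be the $\lceil\varsigma\rceil$th derivative of a nonzero function in $C_c^\infty(0,1)$. Between $\Lambda(x_0)$ and $\Lambda(x_1)$, place $\asymp1/\lambda$ disjoint bumps
$$
\phi_k=c_0\lambda^p\psi((\cdot-t_k)/\lambda).
$$
The corresponding $\nu$th derivatives are separated by a multiple of $\lambda^{p-\nu}$. By Plancherel's identity, $\|T\phi_k\|_{L^2}^2\lesssim c_0^2\lambda^{2\beta+1}$. Since $s_{11}$ has a bounded density, each divergence is $O(c_0^2\log n)$.

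For small $c_0$, this is below one tenth of the logarithm of the number of bumps. Fano's method (Tsybakov, 2009, Theorem 2.5) then bounds the error probability away from zero.

In the severe case, take $\phi=c_0\lambda^p\sin((\cdot-\Lambda(x_0))/\lambda)$. Let $1/\lambda$ be the first multiple of $\pi/(\Lambda(x_1)-\Lambda(x_0))$ above $C_3\sqrt{\log n}$. For large $C_3$ we have $|T\phi|\le1/n$. The divergence tends to zero, and the two-point bound applies.

*Part (ii).* Take $\lambda=\min(\gamma_M,\lambda_n^\dagger)/\log^2n$ and $m=\lceil\log n\rceil$. Let $\phi_1$ be one bump as above, placed midway between $\Lambda(x_0)$ and $\Lambda(x_1)$. Set $\phi=2^{-m}\nabla_\lambda^m\phi_1$.

This is a sum of disjoint bumps with coefficients of modulus at most one. The largest has modulus at least $1/(m+1)$. So $\phi$ is admissible, and
$$
\|\partial^\nu(\phi\circ\Lambda)\|_{\mathcal X}\gtrsim\lambda^{p-\nu}/m\gtrsim r_n.
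$$
Since $f^{(\varsigma)}$ is a finite measure, $\|T\phi_1\|_{\mathbb R}\lesssim\lambda^\beta$ and $\|T\phi_1\|_{L^1}\lesssim\lambda^{\beta+1}$.

Given the $b_j$, the rows are IID. Given also its regressors, a row of $Y-h_*(X)$ under $P_\phi$ is a Gaussian mixture, with the mixing density $\Pi$ of Lemma A.4. By the usual second-moment formula, its $\chi^2$-divergence from the null is the conditional mean of $e^S-1$, where
$$
S=\sigma^{-2}\sum_{j\le M}T\phi(a+b_j)\,T\phi(a'+b_j)
$$
and $a,a'$ are independent draws from $\Pi$. Since $|S|\lesssim M\lambda^{2\beta}\to0$,
$$
\mathrm{KL}(P_\phi,P_0)\le N\,\mathbb E(e^S-1)\le N\,\mathbb ES+CnM\lambda^{4\beta}.
$$

The last term is $O(M\gamma_M^3)=o(1)$, because $4\beta\ge2\beta+2\varsigma+1$.

For the first term, move the differences from $T\phi_1$ onto $\Pi$. Boundedness of $f_b$, Young's inequality and Lemma A.4 give
$$
\begin{aligned}
N\,\mathbb ES&\lesssim n\,\mathbb E\int\Big(\int T\phi(a+b)\Pi(a)\,da\Big)^2db\\
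&\le n\,\|T\phi_1\|_{L^1}^2\,\mathbb E\|2^{-m}\nabla_\lambda^m\Pi\|_{L^2}^2\\
&\lesssim nM^{3/2}\lambda^{2\beta+2\varsigma+1}(\log n)^{2\varsigma-1/2}.
\end{aligned}
$$
By the choice of $\lambda$, this is at most $(\log n)^{2\varsigma+1-2(2\beta+2\varsigma+1)}$, which tends to zero. The two-point bound completes the proof. ∎

**Proof of Theorem 4.4.** Part (i) follows from Lemma A.1(i), whose proof used only Assumption 1(ii).

For part (ii), write $\lambda=\lambda_n(p)$. By Theorem 4.2, wpa1 we have $\tilde p\ge p$ and $\|\hat h-h_0\|_{\mathcal X}\le C\lambda^p$. Take $t=C_4\lambda$, with $C_4\ge1$ so large that $\underline BC_4\ge2^{r+1}C$. Since $h_0\in\mathcal G^p$ and $\hat h\in\mathcal H^{\tilde p}$,
$$
\underline Bt^p\le Lt^{\tilde p}+2^rC\lambda^p\le Lt^{\tilde p}+\tfrac12\underline Bt^p.
$$
As $\log(1/t)\gtrsim\log n$, it follows that $\tilde p\le p+A^*/\log n$ for a constant $A^*$.

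For $A\ge A^*$, put $p'=\max\{\underline p,\,p-A/\log n\}$. Then wpa1 $p'\le\hat p\le p$, so
$$
h_0\in\mathcal C(p)\subset\mathcal C(\hat p)\subset\mathcal C(p').
$$
The first inclusion gives coverage. Theorem 4.2 at $p'$ bounds the width by $C\lambda_n(p')^{p'-\nu}$, which is at most $C_A\lambda_n(p)^{p-\nu}$. ∎
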